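\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\NP}{$\mathsf{NP}$-hard}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{How Many Exclaves Balanced and Compact Districts Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unweighted edge-based districting with given centers, the most compact balanced plan can be found in polynomial time, but also requiring contiguity makes the problem \NP. This paper determines how close to contiguity one can get. The measure is the number of \emph{exclaves} of a district, that is, of components that miss its center. With $k\ge1$ exclaves per district, a polynomial-time algorithm matches the compactness of the best perfectly balanced plan while keeping all sizes within a fraction $1/(2^k-1)$ of the average. For every $k\ge2$, examples on trees show that no fraction below $1/2^k$ is possible. A tolerance of $10\%$, for instance, requires exactly four exclaves in the worst case. Even when a contiguous, perfectly balanced plan exists, it is \NP\ to match its compactness with $k$ exclaves and tolerance $\varepsilon_0/2^k$, for an absolute constant $\varepsilon_0>0$. Under exact balance, the problem changes from \NP\ to polynomial at $(1+o(1))\log_2|E|$ exclaves. With edge weights, linearly many exclaves can be necessary.
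\end{abstract}

\section{Introduction}

\textit{Edge-based districting} divides the roads of a network among $p$ service centers. Three criteria govern the division: \textit{balance} asks for similar workloads, \textit{compactness} asks for a small total distance between the roads and their centers, and \textit{contiguity} asks that each district be connected to its center.

Jost, Escobedo \& Kirchheim~\cite{JEK} classify the combinations of these and other criteria by computational complexity. For unit weights and given centers, balance and compactness together are polynomially solvable \cite[Theorem~3]{JEK}, and adding contiguity makes the problem \NP\ \cite[Theorems~6 and~8]{JEK}. Their classification treats contiguity as either imposed or dropped, and the polynomial algorithm places no limit on the number of fragments in a district. A planner may well accept two or three detached areas in a district, but not hundreds. This raises the question of how much contiguity can be added to the polynomial case without losing compactness.

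We answer this question in terms of \emph{exclaves}, the components of a district that do not contain its center. Consider an unweighted instance with given centers and a tolerance $0<\tau<1/4$, and ask for a plan that is at least as compact as the best perfectly balanced one. The worst-case number $\kappa(\tau)$ of exclaves that a district must be allowed satisfies
\begin{equation}\label{eq:main}
\left\lceil\log_2\frac1\tau\right\rceil\;\le\;\kappa(\tau)\;\le\;\left\lceil\log_2\Bigl(1+\frac1\tau\Bigr)\right\rceil .
\end{equation}
The bounds do not depend on the size of the network or on $p$, and they coincide unless $2^k-1<1/\tau\le2^k$ for an integer $k$. The upper bound is attained in polynomial time. Up to an additive constant, the lower bound also holds as a computational barrier on instances that do have a contiguous, perfectly balanced plan.

Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:res} contains the main results in three parts: (a) the algorithm, in Section~\ref{sec:P}; (b) the matching examples, in Section~\ref{sec:ex}; and (c) the hardness proof, in Section~\ref{sec:np}. Section~\ref{sec:W} shows that the guarantee fails for weighted edges, and Section~\ref{sec:con} concludes.

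\section{Related Work}\label{sec:rel}

\subsection{Balance under Full Contiguity}

Contiguity limits balance even when the centers are free and compactness is ignored. Two connected districts can always be given at least a third of the edges each, and this is tight \cite[Lemma~10]{JEK}. For general $p$, Chu et al.~\cite{CWWC} split the edges of any tree into connected parts whose sizes differ by a factor of at most two. Bornd\"orfer et al.~\cite{BES} and Casel et al.~\cite{CFINZ} give constant-factor approximations for the weighted edge and node versions.

Given centers lead to confluent flows, in which each node forwards its load along a single arc. Chen et al.~\cite{CKL} show that confluence can raise the maximum load by a factor of order $\log p$, and that this order is tight. Lemma~\ref{lem:trees} below complements their result: a flow can be made confluent with no change of load if each center may draw one additional amount from a single place upstream.

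Brieden, Gritzmann \& Klemm~\cite{BGK} treat all three criteria for node-based districting. Using linear programming duality and shortest-path diagrams, they obtain optimal balanced clusters with connected supports. These clusters are fractional, so several of them may pass through the same unit. In the present setting, each edge belongs to exactly one district.

\subsection{Notions of Relaxed Contiguity}

The closest earlier result is due to Bei \& Suksompong~\cite{BS}, who divide the edges of a graph as a cake. With $k+1$ connected pieces in total, two agents can each be guaranteed a share of $\frac12-\frac1{2\cdot3^k}$, and this is tight. That result has no centers and no objective function. Our bounds concern any number of districts, limit the pieces of each district separately, and preserve the compactness objective. We are not aware of earlier bounds of this kind.

Several of our tools are known. Cutting off a subtree whose size is within a factor of two of a target is standard \cite[Lemma~3.2]{BS}, as is detaching edges to turn a graph into a tree \cite{BS,JEK}. Rounding along alternating paths and cycles appears in \cite{GKPS} and in the proof of \cite[Theorem~3]{JEK}; rounding assignments without raising their cost goes back to \cite{ST}. The encoding of truth values by edge-disjoint paths follows \cite{EIS}.

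\section{Preliminaries}\label{sec:pre}

We use the model of \cite{JEK}. An instance consists of a connected graph $G=(V,E)$ and centers $c_1,\dots,c_p\in V$, which need not be distinct. Each edge $e$ has a weight $b_e$, which is both its length and its workload. \emph{Except in Section~\ref{sec:W}, all weights equal $1$.} For a fixed rational $\alpha\in[0,1]$, the distance from a vertex $v$ to an edge $e=uu'$ is
\[
d(v,e)=\min\{d(v,u),d(v,u')\}+\alpha b_e .
\]
All results hold for every such $\alpha$.

A \emph{plan} is a partition $\mathcal D=(D_1,\dots,D_p)$ of $E$ into districts. It is judged by the following criteria.
\begin{itemize}
\item[(O)] The compactness objective is $\cost(\mathcal D)=\sum_i\sum_{e\in D_i}d(c_i,e)$.
\item[(B)] Let $\overline b$ be the average weight of a district. The plan has \emph{tolerance} $\tau$ if all districts have weight in $[(1-\tau)\overline b,(1+\tau)\overline b]$. It is \emph{perfectly balanced} if it has tolerance $0$.
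\item[(C)] The components of an edge set are those of the subgraph that it forms. The component of $D_i$ that contains $c_i$, if there is one, is the \emph{home} of district $i$. The other components are its \emph{exclaves}. A plan is contiguous if it has no exclaves.
\end{itemize}
As in \cite{JEK}, $\theta_{B,I,O}$ denotes the problem of minimizing the cost subject to $\Phi_l\le|D_i|\le\Phi_u$ for all $i$. It is solvable in polynomial time \cite[Theorem~3]{JEK}. If a perfectly balanced plan exists, $\OPT$ denotes the least cost of such a plan, contiguous or not. Let $\kappa(\tau)$ be the least $k$ such that every unweighted instance with $p$ dividing $|E|$ has a plan with tolerance $\tau$, cost at most $\OPT$, and at most $k$ exclaves per district.

To \emph{detach} an edge from an endpoint is to replace that endpoint by a new copy. An edge set that is connected after detachments is also connected in $G$. In a rooted tree, a \emph{branch} at $w$ consists of an edge from $w$ to a child and all edges below that child. An edge set is \emph{closed} if it contains all edges below each of its edges. Removing a closed set leaves a subtree that contains the root.

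\section{Classification by the Number of Exclaves}\label{sec:res}

Table~\ref{tab:res} summarizes the results. Table~\ref{tab:val} evaluates \eqref{eq:main} at several tolerances, including the range of $10\%$ to $20\%$ that \cite{JEK} reports as common in logistics.

\begin{table}[ht]
\centering
\caption{Plans that lose no compactness, for unit weights and given centers.}\label{tab:res}
\begin{tabular}{llll}
\toprule
Exclaves per district & Tolerance & Status & Theorem\\
\midrule
$k\ge1$ & $1/(2^k-1)$ & always found in polynomial time & \ref{thm:up}\\
$k\ge2$ & below $1/2^k$ & may not exist, even on trees & \ref{thm:ex}\\
fixed $k\ge0$ & $\varepsilon_0/2^k$ & \NP, even if a contiguous one exists & \ref{thm:hard}\\
$\lfloor\log_2(\overline b+2)\rfloor$ & $0$ & always found in polynomial time & \ref{thm:up}\\
$(1-\delta)\log_2|E|$ & $0$ & \NP, even if a contiguous one exists & \ref{thm:hard}\\
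\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Exact worst-case numbers of exclaves.}\label{tab:val}
\begin{tabular}{lccccc}
\toprule
$\tau$ & $20\%$ & $15\%$ & $10\%$ & $5\%$ & $1\%$\\
$\kappa(\tau)$ & 3 & 3 & 4 & 5 & 7\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exclave Limits with Polynomial Time Complexity}\label{sec:P}

\begin{theo}\label{thm:up}
Let $\mathcal D$ be a plan for an unweighted instance, with sizes $t_i=|D_i|$ and $t=\max_it_i>0$, and let $k\ge1$. One can compute in polynomial time a plan $\mathcal D'$ with at most $k$ exclaves per district such that
\[
\cost(\mathcal D')\le\cost(\mathcal D)\qquad\text{and}\qquad
\bigl||D'_i|-t_i\bigr|<\frac t{2^k-1}\quad\text{for all }i.
\]
If $2^{k+1}>t+2$, then $|D_i'|=t_i$ for all $i$.
\end{theo}

In particular, every feasible instance of $\theta_{B,I,O}$ has an optimal solution with at most $\lfloor\log_2(\Phi_u+2)\rfloor$ exclaves per district, and such a solution can be found in polynomial time. Since $\mathcal D$ is arbitrary, the theorem also applies after the centers have been selected by any method.

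The proof rests on two lemmas. The first gives each district a tree at its center and at most one \emph{request} for edges of another tree. The second serves a request with $k$ pieces, up to a small undecided set.

\begin{lem}\label{lem:trees}
One can compute in polynomial time numbers $\lambda_i$, sets $U_i\subseteq E$, rooted trees $A_i$ and integers $r_i\ge0$ for $i=1,\dots,p$, and a vertex $v_i$ of one of the trees whenever $r_i>0$, with the following properties. Here $R(v)$ denotes the sum of the $r_i$ with $v_i$ at or below $v$.
\begin{itemize}
\item[(a)] Every plan with $D'_i\subseteq U_i$ for all $i$ satisfies $\cost(\mathcal D')\le\cost(\mathcal D)+\sum_i\lambda_i(|D'_i|-t_i)$.
\item[(b)] The trees arise from $G$ by detachments, and their edge sets partition $E$. The root $\rho_i$ of $A_i$ is $c_i$ or a copy of it. The set $U_i$ contains all edges of $A_i$ and all edges below $v_i$.
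\item[(c)] Every vertex $v$ has at least $R(v)$ edges below it, and $|E(A_i)|-R(\rho_i)+r_i=t_i$.
\item[(d)] The districts can be ordered so that $i$ precedes $j$ whenever $v_i$ lies in $A_j$.
\end{itemize}
\end{lem}

\begin{proof}
\textit{Step 1: An oriented forest.}
Consider the following uncapacitated transshipment problem. Each edge of $G$ supplies one unit, which may enter either endpoint for free. Flow moves along edges at unit cost. A sink $s_i$ with demand $t_i$ is reached from $c_i$ by a free \emph{sink arc}. The plan $\mathcal D$ gives a flow of cost $\cost(\mathcal D)-\alpha|E|$. Compute an optimal basic flow. It is integral, and its support contains no undirected cycle.

Orient each edge $e$ toward the endpoint that its unit enters, called its head. No flow traverses $e$ against this orientation, since otherwise it would be cheaper to let the unit enter the other endpoint. Let $f(e)$ be the flow that traverses $e$, and let $f=t_i$ on the sink arc of $s_i$. Detach every edge with $f(e)=0$ from its tail. The edges and sink arcs now form an oriented forest $F$, from which we discard isolated vertices. Every $v\in V$ satisfies
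\begin{equation}\label{eq:cons}
\sum_{a\text{ enters }v}(f(a)+1)=\sum_{a\text{ leaves }v}f(a).
\end{equation}

Let $U_i$ be the set of edges whose head has a directed path to $c_i$ in $F$, possibly of length zero. Since $F$ is a forest, there is a function $h$ on $V$ that drops by exactly $1$ along every edge with $f(e)>0$. Multiplying \eqref{eq:cons} by $h(v)$ and summing gives
\[
\sum_{e\in E}h(\operatorname{head}e)-\sum_it_ih(c_i)=\sum_{e\in E}f(e)\le\cost(\mathcal D)-\alpha|E|.
\]
For $e\in U_i$ we have $d(c_i,e)\le h(\operatorname{head}e)-h(c_i)+\alpha$. Hence (a) holds with $\lambda_i=-h(c_i)$.

\textit{Step 2: One main arc per vertex.}
Root each component of $F$ at a vertex of $V$. Call an arc \emph{ascending} if it points toward this root, and \emph{descending} otherwise. We write $f(a)=q(a)+r(a)$ with nonnegative integers, and we label each positive amount $r(a)$ with one vertex. Ascending arcs, which include all detached ones, get $r(a)=0$.

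Treat the vertices $v\in V$ of $F$ by increasing depth. At most one descending arc $a^*$ enters $v$; read $r(a^*)=0$ if there is none. Put $w(v)=\sum_{a\text{ enters }v}(q(a)+1)$. By \eqref{eq:cons}, the arcs $a_1,\dots,a_m$ leaving $v$ carry a total flow of $w(v)+r(a^*)$, and $m\ge1$. Choose $j$ with
\[
f(a_1)+\dots+f(a_{j-1})\le w(v)\le f(a_1)+\dots+f(a_j).
\]
If an ascending arc leaves $v$, then $a^*$ does not exist; in this case list the ascending arc last and take $j=m$. Call $a_j$ the \emph{main arc} of $v$. Set
\[
q(a_j)=w(v)-\sum_{l<j}f(a_l),\qquad q(a_l)=0\quad(l\ne j).
\]
This agrees with $r=0$ on ascending arcs. The amounts $r(a_l)$ with $l<j$ receive the label $v$. The amounts with $l\ge j$ add up to $r(a^*)$ and inherit its label.

Let $r_i$ be the amount $r$ on the sink arc of $s_i$, and let $v_i$ be its label. The amounts labelled $v$ pass without loss along descending arcs until they reach sinks. Therefore
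\begin{equation}\label{eq:req}
q(\text{main arc of }v)=w(v)-\sum_{i:\,v_i=v}r_i .
\end{equation}
Moreover, if $r_i>0$, then $F$ has a path of descending arcs from $v_i$ to $s_i$ whose first arc is not main.

\textit{Step 3: The trees.}
Detach from each $v\in V$ all leaving arcs except the main arc. Every vertex other than a sink now has exactly one leaving arc, so each component is a tree directed toward one sink $s_i$. Deleting $s_i$ from it gives $A_i$, and (b) follows.

Every detached arc has $q=0$. By \eqref{eq:req} and induction from the leaves, the value of $q$ on the arc leaving any vertex $v$ of $A_i$ equals the number of edges below $v$ minus $R(v)$. This value is nonnegative, and on the sink arc it equals $t_i-r_i$. This proves (c).

Finally, let $\delta_i$ be the least depth in $F$ among $s_i$ and the original vertices of $A_i$. Suppose that $v_i$ lies in $A_j$. The first arc of the descending path from $v_i$ to $s_i$ has been detached from $v_i$. Thus $\delta_i$ exceeds the depth of $v_i$, which is at least $\delta_j$. Ordering by decreasing $\delta_i$ proves (d).
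\end{proof}

Fix $g>0$. In a rooted tree, a \emph{bracket} for an integer $r$ is a pair $(X,Q)$ of disjoint edge sets such that $X$ and $X\cup Q$ are closed, $Q$ is connected or empty, and
\[
|Q|\le g,\qquad |X|\le r\le|X|+|Q|.
\]

\begin{lem}\label{lem:cut}
Consider a rooted tree with $n$ edges and a path $\Pi$, possibly empty, that leads downward. Let $k\ge0$ and $r$ be integers with $0\le r\le\min\{n,(2^k-1)g\}$. One can find in polynomial time a bracket $(X,Q)$ for $r$ such that $X$ and $X\cup Q$ each have at most $k$ components, and $Q$ contains no edge of $\Pi$.
\end{lem}

\begin{proof}
For $r=0$, take $X=Q=\emptyset$. For $r\ge1$ we use the following \emph{basic step}. Choose a lowest vertex $w$ with at least $r$ edges below it, so that every branch at $w$ has at most $r$ edges. Given an order of these branches, let $P$ be the union of the longest initial sequence with $|P|\le r$. The set $P$ is closed and connected, and it contains the first branch. If $|P|=r$, then $(P,\emptyset)$ is a bracket and we stop. Otherwise there is a next branch $B$, and $0<r-|P|<|B|$.

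We first prove an auxiliary claim that ignores $\Pi$.
\begin{quote}
If $0\le r\le n\le2^kg$, there is a bracket for $r$ such that $X$ has at most $k$ components, and $X\cup Q$ has at most $k$ components or is the whole tree.
\end{quote}
For $k=0$, let $X=\emptyset$ and let $Q$ be the whole tree. For $k,r\ge1$, apply the basic step with the branches in order of decreasing size. Then $|B|\le|P|$, so $|B|\le n/2\le2^{k-1}g$. By induction, $B$ has a bracket $(X',Q)$ for $r-|P|$. Put $X=P\cup X'$, which has at most $k$ components. The set $X\cup Q$ has at most $k$ components as well: either $X'\cup Q$ has at most $k-1$, or $X\cup Q$ is the connected set $P\cup B$.

The lemma now follows by induction on $k$. We may assume $r\ge1$, and hence $k\ge1$. Choose $w$ as in the basic step.

\textit{Case 1: Some branch $B$ at $w$ has at least $2^{k-1}g$ edges.}
Then $0\le r-|B|\le(2^{k-1}-1)g$. Apply induction to the tree without $B$, the path $\Pi\setminus B$ and the number $r-|B|$. Add $B$ to the resulting set $X$.

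\textit{Case 2: All branches at $w$ have fewer than $2^{k-1}g$ edges.}
At most one of them contains an edge of $\Pi$. List it first and apply the basic step, so that $B$ contains no edge of $\Pi$. Apply the claim to $B$ with $k-1$ and $r-|P|$, and add $P$ as above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $g=t/(2^k-1)$ and apply Lemma~\ref{lem:trees}. By (c), $r_i\le t_i\le(2^k-1)g$.

The algorithm collects edges in \emph{pools} that move toward the roots of the trees. Pools and districts are called \emph{holders}. A \emph{token} is a connected set of at most $g$ edges whose owner is undecided. Two or more holders have positive integer \emph{shares} in it, and these add up to its size. Whenever only one holder has a positive share, the token is dissolved and that holder owns its edges. The \emph{load} of a holder is the number of edges that it owns plus its shares. For a pool at a vertex $v$ we maintain:
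\begin{itemize}
\item[$(*)$] The edges that it owns form a subtree rooted at $v$. Each token in which it has a share is a subtree whose top vertex lies in this subtree.
\end{itemize}

\textit{The procedure.}
Process the trees in the order (d), each from its leaves to its root. At a vertex $v$ of $A_j$, perform three operations.
\begin{enumerate}
\item \textbf{Merge} the pools at the children of $v$, together with the edges from these children to $v$, into a pool at $v$.
\item \textbf{Serve} each district $i$ with $v_i=v$ in turn, moving a load of $r_i$ from the pool to $i$.
\item If $v=\rho_j$, \textbf{hand over} the edges and shares of the pool to district $j$.
\end{enumerate}
After each merge and each service, apply \emph{exchanges} until the pool has a share in at most one token. After the last tree, apply exchanges until no token remains. A district is \emph{complete} once it has received its pool and, if $r_i>0$, has been served. By (d), these events happen in this order. All other holders, including all pools, are \emph{incomplete}. Exchanges will not change the load of an incomplete holder. By (c), a pool therefore always has enough load for the next service, and district $i$ has load $t_i$ when it becomes complete.

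\textit{Serving district $i$.}
If the pool has a share $u$ in a token $Q_0$, attach a pendant path $\Pi$ of $u$ dummy edges to the pool's subtree at the top vertex of $Q_0$. Otherwise let $\Pi$ be empty. The resulting tree has as many edges as the pool has load. Lemma~\ref{lem:cut} gives a bracket $(X,Q)$ for $r_i$. District $i$ receives the edges of $X\setminus\Pi$, and it takes $|X\cap\Pi|$ of the pool's share in $Q_0$. The set $Q$ has no dummy edges. It becomes a token, with share $r_i-|X|$ for $i$ and the rest for the pool.

Since $X\cup Q$ is closed, the pool still owns a subtree rooted at $v$. This subtree contains the top vertex of $Q$, because $X$ is closed. If the pool keeps a share in $Q_0$, then the first edge of $\Pi$ lies outside $X\cup Q$, so the subtree also contains the top vertex of $Q_0$. Thus $(*)$ is preserved. It is also preserved by merging and by dissolving tokens.

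\textit{Exchanges.}
The bipartite \emph{share graph} joins each holder to the tokens in which it has a share. Each of its components contains at most one incomplete holder. Indeed, merging and handing over identify the incomplete holders of the components that they join. Serving joins only the components of the pool and of $i$, and it makes $i$ complete. Exchanges only delete edges of the share graph.

An exchange takes place in the component of a pool of degree at least two or, at the end, in any component that has a token. Tokens have degree at least two, so all leaves of this component are complete districts. Hence it contains a cycle, or a path between two such leaves. Alternately raise and lower the shares along this cycle or path by a common amount until some share vanishes. This preserves the total of each token and all loads except those at the ends of the path. For a path, choose the direction in which the end with the smaller $\lambda_i$ gains. Each service creates at most three edges of the share graph and each exchange deletes at least one, so there are at most $3p$ exchanges.

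\textit{Balance and cost.}
A complete district never acquires a share in a further token, and its load changes only after it is left with a single token $Q$. Its share then moves from a value in $[1,|Q|-1]$ to $0$ or $|Q|$. Its total change is therefore less than $g$. If $2^{k+1}>t+2$, then $g<2$, so no token can have two holders and no load changes. The choice of directions gives $\sum_i\lambda_i(|D_i'|-t_i)\le0$. By (b), $D'_i\subseteq U_i$, so (a) gives $\cost(\mathcal D')\le\cost(\mathcal D)$.

\textit{Exclaves.}
By $(*)$, the edges that district $i$ finally obtains from its own pool are connected to $c_i$. The edges that it obtains from its service arise from $X$ or from $X\cup Q$, either by deleting $X\cap\Pi$ or by replacing a nonempty $X\cap\Pi$ with $Q_0$. Since $X\cap\Pi$ is a final segment of a pendant path, deleting it creates no new component. If it is a proper segment, it is a component by itself, and it is replaced with the connected set $Q_0$. If it is all of $\Pi$, then $Q_0$ is attached at the same vertex. In each case there are at most $k$ components, so $D_i'$ has at most $k$ exclaves.
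\end{proof}

\subsection{Exclave Limits That Force a Loss of Compactness}\label{sec:ex}

The next theorem shows that the denominator $2^k-1$ in Theorem~\ref{thm:up} cannot be raised beyond $2^k$. For large $k$, even allowing the cost to nearly double does not help.

\begin{theo}\label{thm:ex}
Let $k\ge2$ and $0\le\tau<2^{-k}$. There is an unweighted tree with distinct centers and with $p$ dividing $|E|$ in which every plan with tolerance $\tau$ and at most $k$ exclaves per district costs more than
\[
\Bigl(2-\frac{k+2}{2^k}\Bigr)\OPT\;\ge\;\OPT .
\]
\end{theo}

\begin{proof}
Put $q=2^k$ and let $N$ be large; all $o(1)$ terms refer to $N\to\infty$. Set $\ell=(N+1)^2$, $L=\ell-2q+1$ and $W=(N+1)^4$. The tree consists of $N$ \emph{arms} that meet in the center $c_0$. Arm $j$ begins with a path of $L+1$ edges, and the center $c_j$ lies on this path at distance $L$ from $c_0$. The path ends in the root of a complete binary tree of depth $k$. Each of the $q$ leaves of the binary tree carries a \emph{star} of $W$ pendant edges. Thus an arm has $qW$ star edges and $\ell$ other edges.

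There are $N+1$ districts, and $\overline b=N(qW+\ell)/(N+1)=(q-o(1))W$. A perfectly balanced plan gives $\overline b/N$ star edges of each arm $j$ to district $0$ and the rest of the arm to district $j$. Hence
\[
\OPT\le\overline b\,(L+k+2)+NqW(k+2)+N\ell(L+k+2)=(1+o(1))\,\overline bL.
\]

Now take a plan with tolerance $\tau$ and at most $k$ exclaves per district. Each district has at least $H=(1-\tau)\overline b-N\ell$ star edges. Since $\tau q<1$, we have $H>(q-1)W$ for large $N$. Let $a_j$ and $x_j$ be the numbers of star edges of arm $j$ in districts $j$ and $0$, respectively. Let $y_j$ be the number of star edges of other arms in district $j$. Then
\begin{equation}\label{eq:arm}
a_j+y_j>(q-1)W\qquad\text{and}\qquad x_j\le qW-a_j<y_j+W.
\end{equation}
An arm with $x_j>0$ falls under one of two cases.

\textit{Case 1: The home of district $0$ contains a star edge of arm $j$.}
Then $D_0$ contains the path from $c_0$ to a leaf of the binary tree. Deleting this path leaves $k+1$ components of the arm, with $W,W,2W,\dots,2^{k-1}W$ star edges. They are separated from one another, from $c_j$, and from the other arms. District $j$ must miss one of them, so $a_j\le(q-1)W$, and \eqref{eq:arm} gives $y_j>0$. Both edges at $c_j$ lie in $D_0$, so district $j$ has an exclave outside its arm. It must therefore miss two of the components. Now $a_j\le(q-2)W$, and \eqref{eq:arm} gives $y_j>W$ and $x_j<2y_j$.

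\textit{Case 2: An exclave of district $0$ lies in arm $j$.}
Such an exclave avoids $c_0$ and meets no other arm. This case therefore applies to at most $k$ arms, and for these we use $x_j<y_j+W$.

Together, the cases give $\sum_jx_j\le2\sum_jy_j+kW$. An edge counted by $x_j$ costs at least $L$, and an edge counted by $y_j$ costs at least $2L$. Since $\sum_jx_j\ge H$, the cost is at least
\[
L\Bigl(\sum_jx_j+2\sum_jy_j\Bigr)\ge L(2H-kW)=\Bigl(2-2\tau-\frac kq-o(1)\Bigr)\overline bL.
\]
As $\tau<1/q$, the theorem follows for large $N$.
\end{proof}

\begin{cor}
The bounds \eqref{eq:main} hold for all $0<\tau<1/4$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:up} to an optimal perfectly balanced plan with $k=\lceil\log_2(1+1/\tau)\rceil$. Apply Theorem~\ref{thm:ex} with $k=\lceil\log_2(1/\tau)\rceil-1\ge2$.
\end{proof}

\subsection{Exclave Limits with \NP\ Complexity}\label{sec:np}

One might hope for an algorithm that uses far fewer exclaves on instances where none are needed. The following theorem excludes this unless $\mathsf P=\mathsf{NP}$.

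\begin{theo}\label{thm:hard}
There is a constant $\varepsilon_0>0$ such that, for every fixed $k\ge0$, it is \NP\ to distinguish the following cases, given an unweighted instance with distinct centers and a number $K$.
\begin{itemize}
\item[(Yes)] Some contiguous, perfectly balanced plan costs at most $K$.
\item[(No)] Every plan with tolerance $\varepsilon_02^{-k}$ and cost at most $K$ has a district with more than $k$ exclaves.
\end{itemize}
For every fixed $\delta\in(0,1)$, it is also \NP\ to distinguish (Yes) from the case in which every perfectly balanced plan of cost at most $K$ has a district with more than $(1-\delta)\log_2|E|$ exclaves.
\end{theo}

The idea is to give each arm from Section~\ref{sec:ex} a second entrance. A district that enters there takes a star without cutting the binary tree apart, but reaching these entrances requires edge-disjoint paths that encode a formula.

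We use the following theorem of Feige~\cite{Feige}. Consider CNF formulas in which every clause contains three distinct variables and every variable occurs in exactly five clauses. For some rational constant $\gamma\in(0,1)$, it is \NP\ to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

\begin{proof}
Let the formula have $m$ clauses. Its variables and clauses are called \emph{agents}, and there are $n=8m/5$ of them. Set
\[
\eta=\gamma/6000,\quad M=\lceil100(k+1)/\gamma\rceil,\quad\Delta=k+C,\quad q=2^\Delta,\quad L=\Delta+2,
\]
where $C\ge4$ is an integer constant such that $q\ge6M+2$ for all $k\ge0$. Put $\varepsilon_0=\eta2^{-C-1}$.

\textit{Step 1: The network.}
The network has $M$ layers. In each layer, every literal has a \emph{literal path} with one edge for each clause that contains it; the path is a single vertex if there is no such clause. The \emph{options} of a variable in this layer are its two literal paths. The options of a clause are its three edges on literal paths.

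Agent $i$ has vertices $h_{i,0},\dots,h_{i,M}$, where all the $h_{i,0}$ are one common vertex $o$. For each option of $i$ in layer $l$, with ends $u$ and $u'$, add two \emph{terminals} $z,z'$ of $i$ and the edges $h_{i,l-1}z$, $zu$, $u'z'$ and $z'h_{i,l}$. Together with the option, these edges form a \emph{route} of $i$ in layer $l$. Agent $i$ has $N_i\le6M$ terminals, each incident with two network edges. The literal paths have $J=3mM$ edges in total. Finally, attach $(n-1)J$ pendant edges to $o$.

\textit{Step 2: The districts.}
Each agent $i$ is a district. Its center $c_i$ is a new vertex, joined to $o$ by a path of $L$ edges. Each terminal $z$ of $i$ is also a district and has an arm. The arm begins with a path of $L+1$ edges from $c_i$, on which the center $c_z$ lies at distance $L$ from $c_i$. The path ends in the root of the \emph{crown} of $z$, which is a complete binary tree of depth $\Delta$ with a star of $W$ pendant edges at each leaf. One leaf of the binary tree is joined to $z$ by a path of $3L$ edges, called the \emph{port}. In addition, $c_i$ carries pendant \emph{filler} edges.

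Edges that are neither crown nor filler edges are \emph{light}. Their number $\Lambda$ does not depend on $W$, and we set $W=\lceil\Lambda^2/\eta\rceil$. A crown has $Z=qW+2q-2$ edges. Put $T=Z-W+L+1$, and give $c_i$ exactly
\[
T-N_i(W+3L+2)-L-J
\]
filler edges. This number is nonnegative, because $T\ge(6M+1)W$ and $N_i(3L+2)+L+J\le\Lambda\le W$. With $A=\sum_iN_i\le6Mn$ arms, there are $n+A$ districts and $(n+A)T$ edges. Hence $\overline b=T$.

Let $e$ lie in the crown of a terminal $z$ of $i$, and put $\beta(e)=d(c_z,e)\le L$. Every path from another center to $e$ passes through $c_z$ or traverses the port. Therefore
\begin{equation}\label{eq:dist}
d(c_i,e)=\beta(e)+L,\qquad d(c,e)\ge\beta(e)+2L\quad\text{for all centers }c\ne c_i,c_z .
\end{equation}
For a filler edge $e$ at $c_i$, put $\beta(e)=d(c_i,e)$. Its distance from every other center is at least $\beta(e)+L$. The light edges form a connected subgraph that contains all centers, so they cost at most $\Lambda^2$ in any plan. Define
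\[
K=\sum_e\beta(e)+AWL+\Lambda^2,
\]
where the sum ranges over the crown and filler edges.

\textit{Step 3: Satisfiable formulas.}
Give district $z$ its arm, except for the star at the end of its port. Give agent $i$ its filler edges and its path to $o$. For each terminal of $i$, also give it the two network edges, the port, and the star at the end of the port.

Fix a satisfying assignment. In each layer, every variable takes the path of its false literal, and every clause takes its edges on the paths of true literals. Distribute the pendant edges at $o$ so that each agent has exactly $J$ edges that are pendant at $o$ or lie on literal paths. All districts now have $T$ edges. Every agent owns a route in every layer, so the plan is contiguous. By \eqref{eq:dist}, it costs at most $K$.

\textit{Step 4: Most arms are well behaved.}
From now on, assume that every assignment violates at least $\gamma m$ clauses. Suppose, for a contradiction, that some plan has tolerance $\varepsilon_02^{-k}=\eta/(2q)$, cost at most $K$, and at most $k$ exclaves per district. Since $T\le2qW$, all sizes lie within $\eta W$ of $T$.

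Call an edge in the crown of $z$ \emph{stray} if it belongs neither to $z$ nor to the agent of $z$. Call a filler edge at $c_i$ stray if it does not belong to $i$. Let $S$ be the number of stray edges. At least $Z-T-\eta W\ge(1-2\eta)W$ edges of the crown of $z$ lie outside $D_z$. The distance bounds give
\[
K\ge\sum_e\beta(e)+L\bigl((1-2\eta)WA+S\bigr),
\]
and so $S\le3\eta WA$. Call $z$ \emph{bad} if its crown or its district contains at least $W/2$ stray edges, and \emph{good} otherwise. The number $B$ of bad terminals satisfies
\begin{equation}\label{eq:bad}
B\le4S/W\le72\eta Mn.
\end{equation}

Let $z$ be a good terminal of $i$. Then $D_z$ contains at least $T-\eta W-\Lambda-W/2>Z-2W$ edges of its crown, so it misses at most one star entirely. Moreover, $D_i$ contains at least $(1/2-2\eta)W>2k+4$ edges of this crown. We claim:
\begin{itemize}
\item[$(\dagger)$] A subtree $Y$ of this crown that contains the root and has no edge in $D_z$ reaches no leaf of the binary tree, and it has at most $2k+4$ edges.
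\end{itemize}
Call a vertex of $Y$ of depth less than $\Delta$ \emph{open} if at least one of its two branches lies outside $Y$. The branches outside $Y$ at an open vertex contain a star. They form a component of $G-E(Y)$ that avoids $c_z$, unless the vertex is the root or they contain the end of the port. All but at most one of these components meet $D_z$ and hence contain an exclave of $z$. Thus $Y$ has at most $k+3$ open vertices.

A path from the root to a leaf of the binary tree would itself be such a subtree, with $\Delta\ge k+4$ open vertices. So $Y$ contains no such path. Every vertex with fewer than two children in $Y$ is therefore open, and these are more than half of the vertices of $Y$. This proves $(\dagger)$.

By $(\dagger)$, some edge of $D_i$ in this crown is not joined to the root by edges of $D_i$ within the crown. Choose an endpoint of such an edge as the \emph{mark} of $z$. A path in $D_i$ that starts at the mark can leave the crown only through the port.

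\textit{Step 5: Counting components.}
Call a good terminal of $i$ \emph{blocked} if neither of its network edges lies in $D_i$. Its mark then lies in an exclave of $i$ that is confined to its crown and port. Hence at most $nk$ terminals are blocked. Delete the network edges at all bad or blocked terminals from the districts that contain them.

For each agent $i$, count the components of $(V,D_i)$ that contain the mark of a terminal of $i$. Before the deletion, the total over all agents was at most $n(k+1)$. Each deleted edge adds at most one, so the total is now at most
\begin{equation}\label{eq:comp}
n(k+1)+2(B+nk).
\end{equation}

Say that $i$ \emph{fails} in layer $l$ if $D_i$ now contains none of its routes in that layer. In this case, the marks of two terminals $z,z'$ of $i$ in layers $l'<l<l''$ lie in different components. To see this, suppose that a simple path in $D_i$ joins them. It leaves the first crown through the port of $z$ and enters the second through the port of $z'$. To use the port of a third terminal, it would need a network edge at that terminal and a path from the port to the root of its crown. The former is impossible for a bad terminal, and $(\dagger)$ excludes the latter for a good one.

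Apart from the ports, the network meets the rest of $G$ only in $o$. Hence the path stays in the network between $z$ and $z'$. It passes through no terminal of another agent, since that terminal would be bad or blocked. Each literal path is adjacent to at most two terminals of $i$, and these belong to the same route. The path must therefore cross layer $l$ along a route of $i$, a contradiction.

Let $\varphi$ be the number of pairs $(i,l)$ such that $i$ fails in layer $l$. For all but at most $B$ of these pairs, $i$ has a good terminal in layer $l$. For each agent, choose a mark in every second such layer, beginning with the first. The chosen marks of an agent lie in different components, so the quantity \eqref{eq:comp} is at least $(\varphi-B)/2$. With \eqref{eq:bad}, this gives
\begin{equation}\label{eq:few}
\varphi\le5B+6n(k+1)\le0.06\gamma Mn+0.06\gamma Mn<\gamma Mn/8.
\end{equation}

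Now fix a layer. For each variable that does not fail, choose a route that it owns and make the corresponding literal false. Set the other variables arbitrarily. A clause that does not fail owns an edge on the path of one of its literals. That literal is true unless its variable fails. Thus every violated clause fails or contains a failing variable. Since a variable occurs in five clauses, at least $\gamma m/5=\gamma n/8$ agents fail in each layer. This contradicts \eqref{eq:few}.

\textit{Step 6: Size.}
The instance has $2^k(n(k+1))^{O(1)}$ edges, with an absolute exponent, and it can be built in time polynomial in this number. This proves the first statement. For the second, take $k=\lceil a\log_2n\rceil$ for a large constant $a=a(\delta)$. The reduction is still polynomial, and $k\ge(1-\delta)\log_2|E|$ for all large $n$.
\end{proof}

\section{The Effect of the Weightedness Criterion}\label{sec:W}

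In the weighted model of \cite{JEK}, an edge counts toward balance according to its weight, but its distance enters the objective only once. A distant center should then receive a few heavy edges and skip the light edges between them. As a result, Theorem~\ref{thm:up} does not extend even to small weights.

\begin{theo}\label{thm:W}
There are arbitrarily large trees with weights in $\{1,2,3\}$ and two centers that have a perfectly balanced plan and the following property. For $0\le\tau<1/3$, every plan with tolerance $\tau$ and cost at most $\OPT$ has a district with more than $(1/3-\tau)|E|-1$ exclaves.
\end{theo}

\begin{proof}
Join $c_1$ and $c_2$ by an edge of weight $2$. Attach $3s+2$ legs to $c_1$, each consisting of an inner edge of weight $1$ followed by an outer edge of weight $3$. Then $|E|=\overline b=6s+5$. The edge $c_1c_2$ has the same cost in both districts, and every other edge costs exactly $2$ more in district $2$ than in district $1$. Giving $c_1c_2$ and $2s+1$ outer edges to district $2$ yields a perfectly balanced plan.

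Suppose that district $2$ has $x$ outer and $y$ inner edges. A cost of at most $\OPT$ implies $x+y\le2s+1$, and tolerance $\tau$ implies $3x+y+2\ge(1-\tau)(6s+5)$. An outer edge without its inner edge is an exclave. The number of exclaves is therefore at least
\[
x-y=(3x+y)-2(x+y)\ge2s+1-\tau(6s+5)=\Bigl(\frac13-\tau\Bigr)|E|-\frac23 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

This paper measures how far the polynomial case of balanced, compact districting can be pushed toward contiguity. For unit weights and given centers, each additional exclave roughly halves the tolerance needed to match the best perfectly balanced plan. Three or four exclaves per district suffice at tolerances between $10\%$ and $20\%$, however large the network is. In the worst case, an efficient algorithm can save at most a constant number of exclaves even when a contiguous solution exists, unless $\mathsf P=\mathsf{NP}$.

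Three questions remain open. The first is the exact threshold for $k\ge2$ exclaves within the interval $[1/2^k,\,1/(2^k-1)]$. The second is whether the small constant $\varepsilon_0$ in Theorem~\ref{thm:hard} can be brought close to $1$. The third is whether that theorem holds on planar graphs, which our reduction does not produce.

\end{document}
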